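\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathsf g}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact \emph{algorithmic} capacity of wide treelike neural networks\\ with generic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

The number of random labels per weight that a wide \emph{treelike committee machine} (TCM) can store has been evaluated by lifted random duality and by the replica method. We determine how many it can be \emph{trained} to store by stable algorithms. For every continuous, piecewise smooth activation $f$ of polynomial growth we give a threshold $\alpha_*(f)$. It is the value of a scalar stochastic control problem that depends only on the Gaussian kernel of $f$. Below $\alpha_*(f)$, a polynomial time algorithm memorizes every label at all large widths. Above it, no stable (Lipschitz) algorithm comes close to a memorizing weight vector. Three consequences follow. \emph{Every} nonlinear activation, including \textbf{\emph{ReLU}}, \textbf{\emph{quadratic}}, \textbf{\emph{erf}} and \textbf{\emph{tanh}}, beats the perceptron's two labels per weight in polynomial time, and the quadratic one has threshold at least $8/3$. The ratio of the memory capacity to $\alpha_*(f)$ is unbounded over activations. Finally, training all hidden neurons at a common pace can lose an unbounded factor, although the network treats them symmetrically.

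\bigskip\noindent{\bf Index Terms: Wide TCM neural networks; Algorithmic capacity; Stable algorithms; Random duality; Stochastic control.}

\section{Introduction}

A perceptron stores two random labels per weight \cite{Cover}, and linear programming finds the weights. With a hidden layer the problem is nonconvex, and it splits in two: do memorizing weights exist, and can they be found? Stojnic \cite{Sto} names both questions and studies the first for wide treelike networks. He finds that the activation enters only through one scalar kernel. This paper treats the second question for the same networks.

\subsection{Architecture of the network}

There are $n=dN$ inputs and $d$ hidden neurons, with $d$ even. Neuron $j$ reads its own $N$ inputs through a unit vector $z_j\in\R^N$. The output weights are $c_j=-1$ for $j\le d/2$ and $c_j=1$ otherwise. The data are matrices $G_1,\dots,G_d\in\R^{m\times N}$ with rows $g_{ij}$, and labels $y_i\in\{-1,1\}$. Put
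\[
F(x)=\frac1{\sqrt d}\sum_{j=1}^dc_jf(x_j),\qquad \Omega_y=\{x\in\R^d:yF(x)>0\},\qquad X_i(z)=(g_{ij}\cdot z_j)_{j\le d}.
\]
A tuple $z$ of unit vectors \emph{memorizes} the data if $X_i(z)\in\Omega_{y_i}$ for every $i\le m$. The \emph{load} is $\alpha$, where $m=\lceil\alpha n\rceil$. As in \cite{Sto}, first $N\to\infty$ and then $d\to\infty$.

\subsection{Assumptions on activations, data and algorithms}

\noindent\textbf{\emph{Activation assumptions:}} The function $f$ is continuous and nonconstant, it is $C^1$ outside a finite set, and $f'$ grows at most polynomially. Write $\g$ for a standard Gaussian scalar or vector. Since $\sum_jc_j=0$, we may assume $\E f(\g)=0$ and $\E f(\g)^2=1$.

\smallskip\noindent\textbf{\emph{Data assumptions:}} The array $G=(G_j)$ has iid standard normal entries. The labels are iid with any fixed law, and independent of $G$. This covers both uniform labels and the choice $y_i\equiv1$ of \cite{Sto}.

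\smallskip\noindent\textbf{\emph{Algorithm assumptions:}} A \emph{stable algorithm} maps $G$, the labels and an independent seed to $d$ vectors of norm at most one. For each value of the labels and seed it is $\ell_N$-Lipschitz in $G$ for the Euclidean norms, where $\ell_N^2\log N\to0$. The usual dimension-free Lipschitz class \cite{HS,HSS} is the case $\ell_N=O(N^{-1/2})$. It contains bounded-time gradient descent, Langevin dynamics and approximate message passing (AMP) with smooth updates. Running times count real operations, with constants that may depend on $f,\alpha,d$ and the accuracy.

\smallskip We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $\|f'\|_r=\|f'(\g)\|_r$, and $u_\pm=\max(\pm u,0)$.

\subsection{Relation to prior work}

\underline{\emph{Capacity of wide treelike networks:}} Replica predictions were obtained in \cite{BMZ,ZP}, and \cite{ZP} predicts that nonlinearity increases the capacity. Three levels of lifted random duality theory (RDT) are evaluated in \cite{Sto}. The full replica symmetry breaking prediction is in \cite{AMZ}, where experiments also show that gradient descent stops short of it. We know of no earlier algorithmic threshold for these networks.

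\underline{\emph{Spin glasses:}} Incremental algorithms \cite{Subag,EMS} are optimal among Lipschitz algorithms \cite{HS}. In multi-species models they follow paths along which the species advance at different speeds \cite{HSmulti}. Our schedules are an analogue of these paths. Montanari and Subag \cite{MS} prove tight Lipschitz hardness for systems of random Gaussian polynomial equations.

\underline{\emph{Perceptrons and projection pursuit:}} El Alaoui and Sellke \cite{ES} solve the negative spherical perceptron under a no-overlap-gap assumption. Montanari and Zhou \cite{MZ} describe the laws that a two-stage AMP attains for a fixed number of projections. The closest work is that of Huang, Sellke and Sun \cite{HSS}, who characterize by stochastic control what Lipschitz algorithms attain with \emph{one} weight vector. Revealing the data as a Brownian motion, and the resulting budgets for drift and volatility, are their ideas. Section~\ref{sec:fixed} adapts their characterization to $d$ branches. Our proof of its hardness half uses It\^o's formula and the $d$-fold Gordon comparison of \cite{StoRDT} instead of the branching overlap gap property.

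\subsubsection{Contributions}

\underline{\emph{Main results:}} \textbf{\emph{(i)}} We find the exact threshold of stable algorithms in the wide limit (Theorem~\ref{thm:main}). \textbf{\emph{(ii)}} Below it, the algorithm makes no training errors at all. \textbf{\emph{(iii)}} The threshold exceeds $2$ for every nonlinear activation, and up to universal constants it is the square of an explicit integral. \textbf{\emph{(iv)}} It can be far below the memory capacity, and reaching it can require breaking the symmetry between neurons (Theorem~\ref{thm:cons}). Table~\ref{tab} collects the concrete bounds.

\begin{table}[h]
\centering\def\arraystretch{1.2}
\caption{Wide treelike networks. Starred entries are the third-level values of \cite{Sto}, which we do not use.}\label{tab}\medskip
\begin{tabular}{c||c|c|c|c|c|c}\hline\hline
 & linear & ReLU & quadratic & erf & tanh & Hermite, even degree $k$\\\hline
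memory capacity & $2$ & $2.6534^*$ & $3.3669^*$ & $2.3744^*$ & $2.3058^*$ & $\ge\frac12\log(k/4)$\\\hline
threshold $\alpha_*$ & $2$ & $>2$ & $\ge8/3$ & $>2$ & $>2$ & $<18$\\\hline\hline
\end{tabular}
\end{table}

\section{Mathematical formalism of network training}

\subsection{Schedules and the threshold}

Let $\hat f_k$ be the coefficients of $f$ in the orthonormal Hermite basis. The kernel of $f$ is $\xi(t)=\sum_{k\ge1}\hat f_k^2t^k$, which is the function $\bar p_x$ of \cite{Sto} up to an affine map. For $t\in(0,1)$ and $\theta\in[0,1]$ set
\begin{equation}\label{eq:a}
a(t,\theta)=\max_{0\le\rho\le1-\theta}\sqrt{\rho\,\big[\xi''(t)+(1-\theta-\rho)\,\xi'(t)/t\big]},\qquad \cE=\int_0^1a(t,0)\,dt .
\end{equation}
The maximand is jointly concave in $(\rho,\theta)$, so $a$ is concave in $\theta$. It is also nonincreasing in $\theta$. Since $\xi'(1)=\|f'\|_2^2$ and $\xi''(t)\le\xi'(1)/(1-t)$, we have $\cE\le4\|f'\|_2$.

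A \emph{schedule} consists of finitely many groups $j$, with positive weights summing to one. Each group has an absolutely continuous nondecreasing $t_j:[0,T]\to[0,1]$ with $t_j(0)=0$ and $t_j(T)=1$, and a measurable $\theta_j:[0,T]\to[0,1]$. Writing $\langle\cdot\rangle$ for the weighted average over $j$, define three functions of time,
\begin{equation}\label{eq:res}
V=\av{\xi'(t_j)\dot t_j},\qquad A=\av{a(t_j,\theta_j)\dot t_j},\qquad B=\av{(\theta_j\xi'(t_j)\dot t_j)^{1/2}}.
\end{equation}
They satisfy $\int V=1$, $\int A\le\cE$ and $B^2\le V$. An \emph{output at load $\alpha$} is a random variable
\begin{equation}\label{eq:Y}
Y=\int_0^TA\,b\,ds+\int_0^T(\sqrt V+B\,\tau)\,dW,\qquad \E b(s)^2\le\frac1\alpha,\quad\E\tau(s)^2\le\frac1\alpha\quad\text{for all }s.
\end{equation}
Here $W$ is a scalar Brownian motion in some filtration and the controls $b,\tau$ are progressive. The threshold is
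\begin{equation}\label{eq:star}
\boxed{\ \alpha_*(f)=\sup\{\alpha:\text{ some schedule has an output at load $\alpha$ with $Y\ge0$ almost surely}\}.\ }
\end{equation}
Informally, $Y$ is the signed output of the network on a random pattern. The number $t_j$ measures how far the neurons of group $j$ have been trained. They spend a share $\theta_j$ of their effort on changing the fluctuations of $Y$, and the rest on pushing it.

\begin{theorem}\label{thm:main}
\emph{(a)} Let $\alpha<\alpha_*(f)$. For all large even $d$ and every $\eps>0$, a randomized polynomial time algorithm returns memorizing weights with probability tending to one as $N\to\infty$. It consists of a stable algorithm with $\ell_N=O(N^{-1/2})$, followed by a correction of norm at most $\eps$.

\emph{(b)} Let $\alpha>\alpha_*(f)$. For all large even $d$ there is $\eps>0$ such that, for every stable algorithm, the probability that memorizing weights lie within distance $\eps$ of its output tends to zero.
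\end{theorem}

The proof ends in Section~\ref{sec:wide}. We begin with two facts about the scalar problem.

\subsection{From approximate to exact solutions}

Call a control \emph{simple} if it is constant on the intervals of a finite grid, and on each interval is a bounded smooth Lipschitz function of finitely many earlier values of $W$ and an independent Gaussian seed. When a label is present, the function may depend on it too. Simple controls are dense in $L^2$, after a change of probability space. Indeed, approximate by an adapted step process. Resample its successive values from their conditional laws given the label, the past of $W$ and the earlier values, which preserves the joint law with $W$. Then approximate by cylinder functions. In \eqref{eq:Y} the budgets are restored by radial projection in $L^2(\Prob)$.

\begin{lemma}[A reserve group]\label{lem:reserve}
Given $\kappa,\bar\alpha>0$ there are $c,\omega_0>0$ with the following property. Let $\alpha\le\bar\alpha$ and $0<\omega\le\omega_0$, and suppose that an output at load $\alpha/(1-\omega)$ has $\|(\kappa-Y)_+\|_2\le c\omega$. Then, for all small $\eta\ge0$, there is a schedule ending at $t_j=1-\eta$ for all $j$ that has an output at load $\alpha$ which is at least $\kappa/4$ almost surely. Its controls are adapted to $W$ and a seed, and each of their moments is bounded in time. In particular $\alpha\le\alpha_*$.
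\end{lemma}
\begin{proof}
Replace $t_j$ by $\min(t_j,1-\eta)$ and the controls by simple ones, keeping $\|(\kappa-Y)_+\|_2\le2c\omega$. Multiply the weights by $1-\omega$ and the controls by $(1-\omega)^{-1/2}$. The budgets become $1/\alpha$ and the output becomes $Y'=\sqrt{1-\omega}\,Y$. For small $\omega$ we have $(\kappa/2-Y')_+\le(\kappa-Y)_+$.

Afterwards run one more group, of weight $\omega$, from $0$ to $1-\eta$ with $\theta=1/2$. In this phase $\int V\le\omega$, $B=\sqrt{\omega V/2}$ and $\int A\ge c_f\omega$, where $c_f>0$ depends only on $f$. Take $b=(\kappa/2-Y')_+/\int A$, which is admissible for small $c$. Take $\tau=0$ until the noise $\int\sqrt V\,dW$ of this phase reaches $-\kappa/4$. From then on take $\tau=-\sqrt{2/\omega}$, which cancels the noise. Then $\E\tau^2\le(2/\omega)e^{-\kappa^2/(32\omega)}\le1/\bar\alpha$ for small $\omega$. The final output is at least $\max(Y',\kappa/2)-\kappa/4$.
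\end{proof}

Let $L(\alpha)$ be the infimum of $\E\min(1,Y_-)$ over all outputs at load $\alpha$.

\begin{lemma}\label{lem:margin}
If $L(\alpha')=0$ and $\alpha<\alpha'$, then the hypothesis of Lemma~\ref{lem:reserve} holds for some $\kappa$ and $\omega$. Hence $L(\alpha')=0$ implies $\alpha'\le\alpha_*$.
\end{lemma}
\begin{proof}
We first show that $\inf\|Y_-\|_2=0$ at load $\alpha'$. Write $Y=Y^0+U(T)$, where $Y^0=\int\sqrt V\,dW$ is standard normal and $U$ is the controlled part. Since $\E\sup U^2\le C$, one of $R=2,4,\dots,2^k$ has $R^2\Prob(\sup|U|\ge R)\le C/k$. Switch the controls off when $|U|$ reaches $R$. The new $Y_-$ is at most $R+|Y^0|$, so the switching event contributes $o_k(1)$ to $\E Y_-^2$. Off this event $Y_-$ is unchanged and at most $2^k+|Y^0|$. Its contribution therefore tends to zero with $\E\min(1,Y_-)$.

Choose $\lambda\in(0,1)$ with $\alpha_1=(1-\lambda)^2\alpha'>\alpha$, and replace each $\theta_j$ by $(1-\lambda)\theta_j$. Then $B$ becomes $\sqrt{1-\lambda}\,B$. By concavity $A$ becomes at least $(1-\lambda)A+\lambda A^0$, where $A^0=\langle a(t_j,0)\dot t_j\rangle$ has integral $\cE$. So at load $\alpha_1$ we can keep the old drift and volatility and add the drift $\lambda A^0/\sqrt{\alpha_1}$. This gives the output $Y+\kappa$ with $\kappa=\lambda\cE/\sqrt{\alpha_1}$. Now take $\omega\le\omega_0$ with $\alpha/(1-\omega)\le\alpha_1$, and $Y$ with $\|Y_-\|_2\le c\omega$.
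\end{proof}

\section{Memorization at fixed width through random duality}\label{sec:fixed}

In this section $d$ is fixed, $\gamma=\alpha d$, and constants may depend on both. A \emph{width-$d$ control} has absolutely continuous nondecreasing functions $p_j,q_j:[0,T]\to[0,1]$ for $j\le d$, such that $t_j=p_jq_j$ runs from $0$ to $1$. It also has a label $y$ known at time zero, a Brownian motion $W$ of finite dimension at least $d$, and progressive scalars $b_j$ and vectors $D_j$ with
\begin{equation}\label{eq:budget}
\E\big[b_j^2+|D_j|^2\big]\le\dot q_j/\gamma\qquad\text{at almost every time.}
\end{equation}
Its state is $X=Z+\delta$, started at zero, where
\begin{equation}\label{eq:X}
dZ_j=\sqrt{\dot t_j}\,dW_j,\qquad d\delta_j=\sqrt{\dot p_j}\,b_j\,ds+\sqrt{p_j}\,D_j\cdot dW .
\end{equation}
Here $p_j$ will be the revealed fraction of the variance of $G_j$, and $q_j$ the squared norm of the current weight vector.

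\subsection{A local duality bound}

\begin{lemma}[\cite{Gordon,StoRDT}]\label{lem:gordon}
Let $H_j\in\R^{M\times N}$, $\g_j\in\R^M$ and $\mathsf h_j\in\R^N$ be independent and standard Gaussian. For every closed $\mathcal S\subset([0,2]\times\R^M)^d$,
\[
\Prob\big(\exists x:(|x_j|,H_jx_j)_j\in\mathcal S\big)\le2^d\,\Prob\big(\exists(r_j,Q_j)_j\in\mathcal S:\ |Q_j-r_j\g_j|\le r_j|\mathsf h_j|\text{ for all }j\big).
\]
\end{lemma}
\begin{proof}
By exhaustion assume $\mathcal S$ compact. Let $(x,Q)$ range over the pairs with $(|x_j|,Q_j)_j\in\mathcal S$, and each $\lambda_j$ over the unit ball. With independent standard normals $\nu_j$, consider
\[
\sum_j\big(\lambda_j\cdot(H_jx_j-Q_j)+\nu_j|x_j||\lambda_j|\big)\quad\text{and}\quad\sum_j\big(\lambda_j\cdot(|x_j|\g_j-Q_j)+|\lambda_j|\,\mathsf h_j\cdot x_j\big).
\]
The covariance of the first minus that of the second is $\sum_j(|x_j||x_j'|-x_j\cdot x_j')(|\lambda_j||\lambda_j'|-\lambda_j\cdot\lambda_j')$. This is nonnegative and vanishes for $x=x'$. By Gordon's theorem, $\{\min_{x,Q}\max_\lambda\le0\}$ is at most as likely for the first process as for the second. For the first, it contains the left event intersected with $\{\nu_j\le0\ \forall j\}$. For the second, it implies the right event.
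\end{proof}

The next lemma bounds what one infinitesimal step of a stable algorithm can do. Let $G'$ be an independent copy of $G$, and let $\E'$ average over $G'$.

\begin{lemma}\label{lem:local}
Let $\ell_N\to0$ and $\eps>0$. For large $N$, with probability at least $1-e^{-cN}$ over $G$, the following holds for all unit vectors $e_j$, all $\kappa_j\in[0,1]$, and all linear $J_j:\R^{mn}\to\R^N$ with $\|J_j\|_F\le1$ and $\|J_j\|_{\rm op}\le\ell_N$. Put
\[
x_j=J_jG',\qquad\Xi_{ij}=\kappa_j\,g'_{ij}\cdot e_j+g_{ij}\cdot x_j,\qquad b_{ij}=\E'[g'_{ij}\cdot x_j].
\]
Then each $\Xi_i\in\R^d$ has a jointly Gaussian coupling with a vector $\Xi_i^0$ of independent $\mathcal N(0,\kappa_j^2+\|J_j\|_F^2)$ entries such that
\begin{equation}\label{eq:local}
\sum_{i\le m}\big(b_{ij}^2+\E'(\Xi_{ij}-\Xi^0_{ij})^2\big)\le N(\|J_j\|_F^2+\eps)\qquad\text{for every }j.
\end{equation}
\end{lemma}
\begin{proof}
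Work on $\mathcal G=\{\max_j\|G_j\|_{\rm op}\le C\sqrt N\}$, where $\sum_i\E'|\Xi_i|^2=O(N)$.

\emph{(i) Dual form.} The left sides of \eqref{eq:local} are affine in the cross-covariances, which range over a compact convex set. By the minimax theorem it suffices to obtain the $w$-average of \eqref{eq:local} for each probability vector $w$, with couplings depending on $w$. View $w$ as a diagonal matrix. For $P\succ0$ let $M=w-P$ and $M^0=wP^{-1}w-w$. Then
\begin{equation}\label{eq:dual}
u^TMu-v^TM^0v\le(u-v)^Tw(u-v)\qquad\text{for all }u,v\in\R^d.
\end{equation}
By the Gaussian transport formula \cite{OP}, the least expectation of the right side over Gaussian couplings is the supremum over $P$ of the expectation of the left side. Clipping the spectra of $P_1,\dots,P_m$ to $[1/K,K]$ loses $O(N/K)$ in total, and we fix $K$ large. Also $\sum_ib_{ij}^2\le N$ by Cauchy--Schwarz. For $\lambda_j\in\R^m$ with $|\lambda_j|\le\sqrt N$, regard $\Xi$ as a function of $x$ and set
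\[
\mathcal Q(x)=\sum_i\Big(\Xi_i^TM_i\Xi_i-\sum_j(M_i^0)_{jj}(\kappa_j^2+|x_j|^2)\Big)+\sum_jw_j\big(2\lambda_j\cdot G_j'x_j-|\lambda_j|^2-N|x_j|^2\big).
\]
Taking $\lambda_j=(b_{ij})_i$, we see that it suffices to prove $\Psi:=\sup_J\E'\mathcal Q(JG')\le\eps N/2$ for all parameters $(w,\kappa,e,P,\lambda)$ at once.

\emph{(ii) Fixed parameters.} Condition on $\zeta_j=G_j'e_j$. Let $G_j''$ be $G_j'$ with its component along $e_j$ resampled. Replacing $G_j'x_j$ by $G_j''x_j$ changes $\mathcal Q$ by $O_P(\sqrt N)$, uniformly over $|x_j|\le2$. After this change $\mathcal Q$ is a continuous function of $(|x_j|,H_jx_j)_j$, where $H_j$ stacks $G_j$ on $G_j''$. Evaluate that function at a point with $|Q_j-r_j\g_j|\le r_j|\mathsf h_j|$, and mark the two halves of vectors in $\R^{2m}$ by superscripts. Use \eqref{eq:dual} with $v_{ij}=\kappa_j\zeta_{ij}+r_j\g^1_{ij}$, and
\[
2\lambda_j\cdot Q_j^2-|\lambda_j|^2\le2r_j\lambda_j\cdot\g_j^2+|Q_j^2-r_j\g_j^2|^2 .
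\]
The value is at most $\sum_jw_jr_j^2(|\mathsf h_j|^2-N)+O_P(\sqrt N)=O_P(\sqrt N)$, uniformly in $r$. Lemma~\ref{lem:gordon} now gives $\sup_{|x_j|\le2}\mathcal Q\le o_P(N)$. Moreover $|\mathcal Q(x)|\le C(N+\max_j\|G_j'\|_{\rm op}^2)(1+|x|^2)$ on $\mathcal G$, and $\Prob(|J_jG'|>2)\le e^{-1/(2\ell_N^2)}$. Hence $\Prob(\mathcal G,\ \Psi\le\eps N/8)\to1$, uniformly in the parameters.

\emph{(iii) All parameters.} Since $\|(G_j-\tilde G_j)J_j\|_F\le\ell_N\|G_j-\tilde G_j\|_F$, the function $\Psi$ is $C\ell_N\sqrt N$-Lipschitz on $\mathcal G$. Gaussian concentration gives $\Prob(\mathcal G,\ \Psi>\eps N/4)\le\exp(-c'N/\ell_N^2)$. On $\mathcal G$, the function $\Psi/N$ is $O(1)$-Lipschitz in $w,\kappa,e,\lambda/\sqrt N$, and in $(P_i)$ for the maximum norm. A net of $e^{O(N)}$ parameter values therefore suffices. The union bound succeeds because $\ell_N\to0$.
\end{proof}

\subsection{From stable algorithms to controls}

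Let $L_d(\alpha)$ be the infimum of $\E\min(1,(yF(X(T)))_-)$ over all width-$d$ controls, with any law of the label.

\begin{proposition}\label{prop:hard}
If $L_d(\alpha)>0$, then the conclusion of Theorem~\ref{thm:main}(b) holds for this $d$.
\end{proposition}
\begin{proof}
Suppose that, along a subsequence, a stable algorithm $\mathcal A$ comes within $\eps$ of memorizing weights with probability bounded below. Fix labels and a seed for which this remains true. We construct a control with $\E\dist(X(T),\Omega_y)^2\le C\eps$. Since $\E|X(T)|^2\le C$ and $F$ is continuous, this contradicts $L_d(\alpha)>0$ for small $\eps$.

Let $G(p)$ be a Brownian motion with $G(1)=G$, and let $\mathcal P$ be its heat semigroup. The martingale $z_j(p)=\mathcal P_{1-p}\mathcal A_j(G(p))$ satisfies $dz_j=J_j\,dG$, where $J_j=\nabla\mathcal P_{1-p}\mathcal A_j(G(p))$ has operator norm at most $\ell_N$. Put $p_j=p$ and $q_j=\E|z_j|^2$, so that $\dot q_j=\E\|J_j\|_F^2$. For a unit direction $u$, Bessel's inequality gives $\|\nabla\mathcal P_{1-p}\partial_u\mathcal A_j\|_F\le\ell_N/\sqrt{1-p}$. By the Poincar\'e inequality and $\|J_j\|_F^2\le N\ell_N^2$,
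\begin{equation}\label{eq:var}
\Var|z_j(p)|\le\ell_N^2,\qquad\int_0^1\Var\|J_j\|_F\,dp\le\ell_N^2\int_0^1\min\Big(\frac1{1-p},N\Big)dp\longrightarrow0 .
\end{equation}

Choose a pattern $i$ uniformly at time zero, and let $\tilde X_j=g_{ij}(p)\cdot z_j(p)$. It\^o's formula gives
\[
d\tilde X_j=\E'[g'_{ij}\cdot J_jG']\,dp+z_j\cdot dg_{ij}+g_{ij}(p)\cdot J_j\,dG .
\]
Let $R^2=1/p+\sum_j\|J_j\|_F^2$. Apply Lemma~\ref{lem:local} to the array $G(p)/\sqrt p$, with the maps $J_j/R$ and with $\kappa_je_j=z_j/(R\sqrt p)$. The instantaneous covariance of $\tilde X$ is the covariance of $R\sqrt p\,\Xi_i$. Choose the couplings measurably. The representation theorem for continuous martingales \cite[Section II.7]{IW} then gives, on an extended space, a $2d$-dimensional Brownian motion $W$ with
\[
d\tilde X_j=b_j\,dp+U_j\,dW_j+\sqrt p\,D_j\cdot dW,\qquad U_j^2=|z_j|^2+p\|J_j\|_F^2,
\]
and $\gamma\E[b_j^2+|D_j|^2]\le\dot q_j+o(1)\E R^2$. On the exponentially unlikely exceptional event any coupling will do, because $R^2\le1/p+dN\ell_N^2$.

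Shrink $(b_j,D_j)$ by a deterministic function of time to obtain \eqref{eq:budget}. This moves $\tilde X(1)$ by $o(1)$ in $L^2$, since $\int(\E R^2)^{1/2}dp$ and $\int p\,\E R^2dp$ are bounded. By \eqref{eq:var}, so does replacing $U_j$ by $\|U_j\|_2=\sqrt{\dot t_j}$.

Finally, $(m^{-1}\sum_i\dist(X_i(\mathcal A(G)),\Omega_{y_i})^2)^{1/2}$ has variance $o(1)$ by the Poincar\'e inequality, and is at most $C\eps$ with probability bounded below. So its second moment is at most $C\eps^2+o(1)$. In the same way $q_j(1)\ge1-2\eps-o(1)$. Raising each $q_j$ to $1$ with zero controls adds noise of variance $O(\eps)$, and completes the construction.
\end{proof}

\subsection{From controls to algorithms}

\begin{lemma}[Rounding]\label{lem:round}
Let $\nu$ be a law of $(y,X)$ with finite second moments and $X\in\Omega_y$ almost surely. For each $\eps>0$ there is $\eps'>0$ such that the following holds with probability tending to one. Every $z$ with $||z_j|-1|\le\eps'$ for all $j$, for which the empirical law of $(y_i,X_i(z))$ is within Wasserstein-$2$ distance $\eps'$ of $\nu$, lies within $\eps$ of memorizing weights. These can be found by convex programming.
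\end{lemma}
\begin{proof}
We may normalize the $z_j$. Take $s=\lfloor\eps_0N\rfloor$ with $\eps_0$ small. With probability tending to one, $\|G_j\|_{\rm op}\le C\sqrt N$, and $|G_j^T\lambda|\ge\sqrt N|\lambda|/2$ for all $2s$-sparse $\lambda$ \cite[Chapter 9]{FR}. If $\eps_0$ and $\eps'$ are small, any $2s$ entries of $G_jz_j$ have norm at most $\sqrt N/4$. Let $\Pi_j$ project onto $z_j^\perp$. Then $|\Pi_jG_j^T\lambda|\ge\sqrt N|\lambda|/4$ for $2s$-sparse $\lambda$.

Let $|S|\le s$ and $\lambda\in\R^m$. Removing from $\lambda$ the entries in $S$ and the $s$ largest others leaves a vector of norm at most $|\lambda_{S^c}|_1/\sqrt s$. Hence $\sqrt N|\lambda|\le C(|\Pi_jG_j^T\lambda|+|\lambda_{S^c}|_1)$. By duality, every $e\in\R^m$ has a decomposition
\begin{equation}\label{eq:dec}
e=G_jx+e',\qquad x\perp z_j,\quad e'_S=0,\quad\max(|x|,|e'|_\infty)\le C|e|/\sqrt N .
\end{equation}

Choose $r>0$ with $\nu(\dist(X,\Omega_y^c)\le2r)<\eps_0/(2\gamma)$. For small $\eta$, choose finite subsets of $\Omega_{\pm1}$ whose root mean square distance from $X$ is below $\eta/2$. Let $X_i^*$ be the point nearest to $X_i(z)$ in the subset for $y_i$, and let $S=\{i:\dist(X_i^*,\Omega_{y_i}^c)\le r\}$. If $\eta$ and then $\eps'$ are small, $\sum_i|X_i^*-X_i(z)|^2\le\eta^2m$ and $|S|\le s$.

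Apply \eqref{eq:dec} to $e=(X^*_{ij})_i-(1\pm\eta)G_jz_j$, and put $z_j^\pm=(1\pm\eta)z_j+x^\pm$. Then $g_{ij}\cdot z_j^\pm$ equals $X_{ij}^*$ on $S$, and is within $C\eta<r/(2\sqrt d)$ of it elsewhere. Since $|z_j^\pm|^2=(1\pm\eta)^2+O(\eta^2)$, the segment $[z_j^-,z_j^+]$ contains a unit vector. These unit vectors memorize the data and are $O(\eta)$-close to $z$. The $X_i^*$ lie in fixed finite subsets of open sets, so it is enough to solve \eqref{eq:dec} to constant accuracy.
\end{proof}

We use state evolution in the form of \cite[Theorem 2.10 and Appendix F]{Yang}. Consider a fixed finite computation that starts from iid Gaussian seeds, applies polynomially bounded coordinatewise maps, and multiplies by independent Gaussian $m\times N$ matrices or their transposes. Empirical averages of polynomially bounded functions of the coordinates converge almost surely, once vectors in $\R^N$ are multiplied by $\sqrt N$. For a matrix $\Gamma$ with entry variance $\pi$, the limit obeys these rules.
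\begin{itemize}
\item $\Gamma^Tu/N$ is a Gaussian part $\hat u$, plus a deterministic linear combination of vectors to which $\Gamma$ was applied in computing $u$. The Gaussian parts satisfy $\hat u\cdot\hat u'\to\pi\gamma\E uu'$.
\item Suppose that $x$ is a linear combination of Gaussian parts and seeds, in which the parts $\hat u$ coming from $\Gamma$ have coefficients $k_u$. Then $\Gamma x$ is $\pi\sum_uk_uu$ plus a Gaussian part. These Gaussian parts have covariance $\pi\lim x\cdot x'$.
\item The seeds and the families of Gaussian parts of different matrices are independent.
\end{itemize}

\begin{proposition}\label{prop:alg}
Suppose that a width-$d$ control, whose label has the law of $y_i$, has $X(T)\in\Omega_y$ almost surely. Then the conclusion of Theorem~\ref{thm:main}(a) holds for this $d$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:round} it suffices to approximate the law of $(y,X(T))$.

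\emph{(i) Discretization.} After prepending an uncontrolled segment, $p_j(0)=q_j(0)=0$. Approximate $(b,D)$ in $L^2$ by simple controls. Approximate $\dot p_j$ and the slack in \eqref{eq:budget} in $L^1$ by positive step functions. Rescale by factors close to one to restore $p_j(T)=q_j(T)=1$. Finally subdivide each grid interval evenly and finely, and set $D=0$ on its last piece. Up to a small $L^2$ error, $X_j(T)=\sum_{k\le K}(\zeta_j^k+\beta_j^k+u_j^k)$ with
\[
\zeta_j^k=\sqrt{\Delta_kt_j/\Delta_ks}\,\Delta_kW_j,\qquad\beta_j^k=\sqrt{\dot p_j}\,b_j\Delta_ks,\qquad u_j^k=\sqrt{p_j^k}\,D_j\cdot\Delta_kW .
\]
Here $\Delta_k$ is the increment over the $k$th piece, and $p_j^k$ is the value at its end. In $u^k$ we clip the coordinates of $\Delta_kW$ by a smooth odd function at a high level. Then $\beta^k$ and $u^k$ are bounded Lipschitz functions, $\beta^k$ is known after step $k-1$, and $u^k$ is a martingale difference. Also $u^0=u^K=0$, and
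\begin{equation}\label{eq:disc}
\gamma\,\E\big[(\beta_j^k)^2/\Delta_kp_j+(u_j^{k-1})^2/p_j^{k-1}\big]\le\Delta_kq_j ,
\end{equation}
where terms containing $u^0$ are omitted.

\emph{(ii) The iteration.} We drop the index $j$. By sampling a Brownian bridge, write $G=\sum_k\Gamma^k$ with independent matrices of entry variances $\Delta_kp$. Let $G^k=\sum_{l\le k}\Gamma^l$ and $z^k=\sum_{l\le k}x^l$, and iterate
\begin{align*}
x^k&=\frac{(\Gamma^k)^T\beta^k}{N\Delta_kp}+\frac{(G^{k-1})^Tu^{k-1}}{Np^{k-1}}-\sum_{l<k}o_{kl}\,x^l+\nu^k,\\
\zeta^k&=\Gamma^kz^{k-1}+G^kx^k-\beta^k-u^{k-1}.
\end{align*}
The vectors $\beta^k,u^k\in\R^m$ are computed row by row from the label and the $\zeta$'s of all branches. The remaining coordinates of $W$ are seeds. The constants $o_{kl}$ cancel the linear combination in the first rule. The vector $\nu^k$ is a Gaussian seed whose limiting squared norm is the slack in \eqref{eq:disc}.

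Assume inductively that the rows have the law in (i) through step $k-1$. Then $u^{k-1}$ is orthogonal to $\beta^l$ and $u^{l-1}$ for $l<k$. By the first rule $x^k\cdot x^l\to0$ and $|x^k|^2\to\Delta_kq$. By the second, $\Gamma^kz^{k-1}$ is Gaussian and $G^kx^k$ is $\beta^k+u^{k-1}$ plus a Gaussian. Thus $\zeta^k$ is Gaussian with variance $q^{k-1}\Delta_kp+p^k\Delta_kq=\Delta_kt$, independent of the past and of the other branches. This closes the induction. Summing gives $Gz^K=\sum_k(\zeta^k+\beta^k+u^k)$, and $|z^K|\to1$.

\emph{(iii) Stability.} Project each $\Gamma^k$ onto an operator norm ball of radius $C\sqrt N$, each $\nu^k$ onto a ball of radius $2$, and $z^K$ onto the unit ball. These maps are $1$-Lipschitz and do not change the limits. By induction $x^k$ is bounded and $O(N^{-1/2})$-Lipschitz in $G$, while $\zeta^k,\beta^k,u^k$ are $O(1)$-Lipschitz.
\end{proof}

\section{The wide limit}\label{sec:wide}

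Now $d\to\infty$, and constants do not depend on $d$. We absorb the label into the signs, so that $c_j$ and $F$ stand for $yc_j$ and $yF$. Brackets $\langle\cdot\rangle$ average over the $d$ branches. For a random variable $U$ we write $\hat U=U/\|U\|_2$, with $0/0=0$.

\subsection{Linearization of the network}

Let $f_t(x)=\E f(x+\sqrt{1-t}\,\g)$, and for a width-$d$ control put
\[
\phi_j=f'_{t_j}(Z_j),\qquad\psi_j=f''_{t_j}(Z_j),\qquad Y^0=d^{-1/2}\sum_jc_jf_{t_j}(Z_j).
\]
Then $df_{t_j}(Z_j)=\phi_j\,dZ_j$ and $d\phi_j=\psi_j\,dZ_j$, with $\E\phi_j^2=\xi'(t_j)$ and $\E\psi_j^2=\xi''(t_j)$. Let $D_j^\circ$ be $D_j$ with its $j$th entry $D_{jj}$ set to zero. Define
\begin{equation}\label{eq:bs}
\beta=\frac1{\sqrt d}\sum_jc_j\Big(\sqrt{\dot p_j}\,\phi_jb_j+\sqrt{p_j\dot t_j}\,\psi_jD_{jj}\Big),\qquad\sigma=\frac1{\sqrt d}\sum_jc_j\sqrt{p_j}\,\phi_jD_j^\circ .
\end{equation}

\begin{lemma}\label{lem:lin}
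Uniformly over width-$d$ controls at load $\alpha$,
\[
F(X(T))=F(Z(T))+\nabla F(Z(T))\cdot\delta(T)+o_P(1)=Y^0(T)+\int\beta\,ds+\int\sigma\cdot dW+o_P(1).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:budget} and Doob's inequality, $\sum_j\E[\sup\delta_j^2+\int|D_j|^2]\le C/\alpha$. Let $o(z,r)$ be the essential supremum of $|f'(z+u)-f'(z)|$ over $|u|\le r$. On $\{|\delta(T)|\le R\}$ at most $R^2/r^2$ coordinates of $\delta(T)$ exceed $r$. There, by Cauchy--Schwarz, the square of the first error is at most
\[
R^2\av{o(Z_j,r)^2}+\frac{R^4}{r^2d}\max_jo(Z_j,R)^2 .
\]
The mean of the first term tends to zero with $r$, by dominated convergence. The second term is $o_P(1)$.

By It\^o's product rule for $\phi_j\delta_j$, the second error is
\[
d^{-1/2}\sum_jc_j\int\big(\delta_j\psi_j\sqrt{\dot t_j}+\sqrt{p_j}\,\phi_jD_{jj}\big)dW_j.
\]
Its quadratic variation is at most $O_P(1)\,d^{-1}\max_j(\int\psi_j^2dt_j+\sup\phi_j^2)$. The variables under the maximum have one fixed integrable law, so this is $o_P(1)$.
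\end{proof}

We now relate $(p,q)$ to schedules. Split $q=q^A+q^B$ into two absolutely continuous nondecreasing parts. Put $h=p\,\xi'(t)$, $\rho=p\dot q^A/\dot t$ and $\theta=p\dot q^B/\dot t$. Where $\dot t>0$ we have $1-\theta-\rho=q\dot p/\dot t$, and so
\begin{equation}\label{eq:coord}
h\dot q^B=\theta\xi'(t)\dot t,\qquad\dot h\,\dot q^A=\rho\big[\xi''(t)+(1-\theta-\rho)\xi'(t)/t\big]\dot t^2\le a(t,\theta)^2\dot t^2 .
\end{equation}
Where $\dot t=0$, all terms vanish almost everywhere. Conversely, every triple $(t,\theta,\rho)$ with $\theta,\rho\ge0$ and $\theta+\rho\le1$ arises in this way. Take $q(s)=\exp(-\int_s^T(\rho+\theta)\,d\log t)$ and $p=t/q$, extended as constants to $\{t=0\}$. Choosing for $\rho$ a maximizer in \eqref{eq:a} gives equality in \eqref{eq:coord}. We will also use
\[
\Phi_j^2:=\dot p_j\phi_j^2+p_j\dot t_j\psi_j^2,\qquad\E\Phi_j^2=\dot h_j,\qquad\E p_j\phi_j^2=h_j .
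\]

\subsection{The upper bound}

An algorithm may move only a few neurons at a time, and may change that set very quickly. So there is no law of large numbers over the neurons at a given instant. We average over blocks of time instead, and then build a different schedule and a different process.

\begin{proposition}\label{prop:upper}
$L(\alpha)\le\liminf_{d\to\infty}L_d(\alpha)$.
\end{proposition}
\begin{proof}
\emph{(i) Smoothing.} Take a normalized $\tilde f$ with $\tilde f'\in C_c^\infty$ and $\|f'-\tilde f'\|_2\le\iota$. The first identity of Lemma~\ref{lem:lin}, applied to $f-\tilde f$, shows that replacing $f$ by $\tilde f$ changes $L_d$ by at most $C\iota+o(1)$. For a fixed schedule, $\sqrt V$, $A$ and $B$ are seminorms of $f$, so $L$ changes by at most $C\iota$. We may therefore assume that $f',f''$ are bounded and that $\xi$ is smooth on $[0,1]$.

\emph{(ii) Block estimates.} Take a width-$d$ control and set $\dot q_j^A=\gamma\E[b_j^2+D_{jj}^2]$, so that $\gamma\E|D_j^\circ|^2\le\dot q_j^B$. Cut time into $K$ blocks, on each of which $l_j:=\Delta p_j+\Delta q_j$ has average at most $2/K$. Below, $o(1)$ refers to $d\to\infty$ with the other parameters fixed. For a block $I$, mark values at its end by $+$, and put
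\[
V_I=\av{\Delta\xi(t_j)},\qquad A_I=\int_I\av{(\dot h_j\dot q_j^A)^{1/2}},\qquad B_I=\av{(h_j^+\Delta q_j^B)^{1/2}}.
\]
Each of $V_I,A_I,B_I^2$ is at most $C/K$. We claim that $F(X(T))=Y^0(T)+M(T)+\sum_I\beta_I+o_P(1)$, where $M$ is a continuous martingale, $\beta_I$ is known at the end of $I$, and
\begin{equation}\label{eq:block}
\|\Delta[Y^0]-V_I\|_2=o(1),\qquad\|\beta_I\|_2\le A_I/\sqrt\alpha,\qquad\E\Delta[M]\le B_I^2/\alpha+o(1).
\end{equation}
The first bound holds because $\Delta[Y^0]$ is an average of $d$ independent bounded variables.

For the second, let $a_j=(\dot h_j\dot q_j^A)^{1/2}$ and $n_j=(b_j^2+D_{jj}^2)^{1/2}$. By \eqref{eq:bs}, $|\beta|\le\alpha^{-1/2}\langle a_j\hat\Phi_j\hat n_j\rangle$. Hence
\[
\Big(\int_I\beta\Big)^2\le\frac1\alpha\int_I\av{a_j\hat\Phi_j^2}\cdot\int_I\av{a_j\hat n_j^2}.
\]
Both integrals on the right have mean $A_I$. The first is an average of independent variables with $\|\int_Ia_j\hat\Phi_j^2\|_2\le\int_I(\dot q_j^A)^{1/2}\|\Phi_j\|_\infty\le C$, so it equals $A_I+o_P(1)$. Define $\beta_I$ by clipping $\int_I\beta$ so that the displayed bound holds with that integral replaced by $A_I$.

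For the third, let $\omega_j=(\Delta q_j^B/h_j^+)^{1/2}$. We omit branches with $h_j^+\Delta q_j^B=0$, which do not contribute to $\sigma$ on $I$. Then
\[
|\sigma|^2\le\av{\omega_jp_j^+\phi_j^2}\cdot\sum_j|D_j^\circ|^2/\omega_j .
\]
The first factor is a submartingale whose final value has mean $B_I$ and variance $O(1/d)$. By Doob's inequality it stays below $B_I+d^{-1/4}$ throughout $I$ with probability $1-o(1)$. The integral of the second factor has mean at most $B_I/\alpha$. Let $M$ be $\int\sigma\cdot dW$ restricted to the times when the first factor obeys this bound. With Lemma~\ref{lem:lin}, this proves the claim.

\emph{(iii) A new schedule.} Give each block length one, and make each branch a group. Call a branch \emph{slow} in $I$ if $l_j\le K^{-1/2}$, and \emph{fast} otherwise. For a slow branch, interpolate $p_j,q_j^A,q_j^B$ linearly. The derivatives of $\xi(t_j)$ and $h_j$ then differ from their block averages by $O(l_j^2)$, and $h_j\ge h_j^+-Cl_j$. Note that the original path had $\int_Ia_j\le(\Delta h_j\Delta q_j^A)^{1/2}$. For a fast branch, keep the path and traverse it so that $\xi(t_j)+K^{-1/2}(p_j+q_j)$ is affine in time. This preserves $\int_Ia_j$. The fast branches contribute at most $C\langle\sqrt{l_j}\,\mathbf 1_{\rm fast}\rangle\le CK^{-3/4}$ to $B_I$. By \eqref{eq:coord}, the new schedule satisfies on each block
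\begin{equation}\label{eq:new}
\int_I|V-V_I|\le CK^{-3/2},\qquad\int_IA\ge A_I-CK^{-5/4},\qquad B\ge B_I-CK^{-3/4}.
\end{equation}

\emph{(iv) A scalar process.} Let $Y_k$ be the sum of the increments of $Y^0+M$ and of the $\beta_I$ over the first $k$ blocks. In the $k$th block $I$, let $S$ start at $Y_{k-1}$ and follow the increments of $Y^0+M$. Let $\varphi$ be the $\mathcal N(0,\eps^2)$ density, and $\varrho_k(x)=\E\varphi(x-Y_k)$. It\^o's formula gives $\varrho_k-\varrho_{k-1}=\frac12\mathsf a''-\mathsf b'$, where
\[
\mathsf a(x)=\E\int_I\varphi(x-S)\,d[S],\qquad\mathsf b(x)=\E\,\beta_I\int_0^1\varphi(x-Y_k+r\beta_I)\,dr .
\]
So the piecewise linear interpolation $\varrho_s$, $0\le s\le K$, solves a Fokker--Planck equation with coefficients $\mathsf a/\varrho_s$ and $\mathsf b/\varrho_s$. The superposition principle \cite[Theorem 2.5]{Tre} states that a narrowly continuous probability solution, whose coefficients are integrable against it in space and time, gives the marginals of a solution of the martingale problem. We thus get a weak solution, with marginals $\varrho_s$, of
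\[
d\tilde Y=(\mathsf b/\varrho_s)(\tilde Y)\,ds+\tilde\sigma\,dW,\qquad\tilde\sigma=\sqrt{(\mathsf a/\varrho_s)(\tilde Y)}.
\]

By \eqref{eq:block}, the largest distance of $S$ and of $Y_k-r\beta_I$ from $Y_{k-1}$ has $L^2$ norm $O(K^{-1/2})+o(1)$. Translating $\varphi$ by $u$ changes it by at most $|u|/\eps$ in $L^1(dx)$. Define $\mathsf a^0$ like $\mathsf a$, with $d[Y^0]$ in place of $d[S]$. It follows that $\int|\mathsf a^0-V_I\varrho_s|\,dx\le C_\eps K^{-3/2}+o(1)$. Minkowski's inequality gives $\int(\sqrt{\mathsf a}-\sqrt{\mathsf a^0})^2dx\le\E\Delta[M]$. Therefore
\begin{equation}\label{eq:vol}
\|\tilde\sigma-\sqrt{V_I}\|_2=\Big(\int(\sqrt{\mathsf a}-\sqrt{V_I\varrho_s})^2dx\Big)^{1/2}\le B_I/\sqrt\alpha+C_\eps K^{-3/4}+o(1).
\end{equation}
Let $\mathsf b_s^*$ interpolate linearly between $\E\beta_I\varphi(x-Y_{k-1})$ and $\E\beta_I\varphi(x-Y_k)$. In the same way $\int|\mathsf b-\mathsf b_s^*|\,dx\le C_\eps K^{-3/2}+o(1)$. By Cauchy--Schwarz, $\beta^*=(\mathsf b_s^*/\varrho_s)(\tilde Y)$ satisfies $\|\beta^*\|_2\le\|\beta_I\|_2\le A_I/\sqrt\alpha$.

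\emph{(v) Admissible controls.} Let $B\tau$ be the radial projection of $\tilde\sigma-\sqrt{V_I}$ onto the $L^2(\Prob)$ ball of radius $B/\sqrt\alpha$. On $I$, let $b$ be the conditional expectation of $\int_I\beta^*$ at the start of $I$, divided by $\max(A_I,\int_IA)$. These controls obey \eqref{eq:Y}. Passing to conditional expectations creates orthogonal errors of total variance at most $\sum_IA_I^2/\alpha\le C/K$. By \eqref{eq:new} and \eqref{eq:vol}, the resulting output satisfies
\[
\E|Y-(\tilde Y_K-\tilde Y_0)|\le C_\eps K^{-1/4}+o(1).
\]
Now $\tilde Y_0$ has the law of $\eps\g$, and $\tilde Y_K$ that of $Y_K+\eps\g$. Hence $L\le L_d+2\eps+C_\eps K^{-1/4}+o(1)$. Let $d\to\infty$, then $K\to\infty$, then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\alpha>\alpha_*$, then $L(\alpha)>0$ by Lemma~\ref{lem:margin}. So $L_d(\alpha)>0$ for large $d$, and Proposition~\ref{prop:hard} applies.
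\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We construct the control required by Proposition~\ref{prop:alg}. Fix $\alpha<\alpha_1<\alpha_*$. By Lemmas~\ref{lem:reserve} and~\ref{lem:margin} there is $\kappa>0$ such that, for every small $\eta>0$, some schedule ending at $1-\eta$ has an output $Y\ge4\kappa$ at load $\alpha_1$. Fix $\eta$ so small that $\eps_\eta=(1-\xi(1-\eta))/\kappa^2$ satisfies
\begin{equation}\label{eq:eta}
\eps_\eta<1/2,\qquad2\kappa^{-2}\|f'\|_4^2\sqrt{\eps_\eta}<1/(4\alpha).
\end{equation}
Distribute the branches of each sign among the groups in proportion to the weights. A \emph{class} is the set of branches with a given group and sign. Each class has size of order $d$. Append a last phase in which all $t_j$ move together from $1-\eta$ to $1$, with $\theta=0$ and $\rho=1/2$, so that $p_j=q_j=\sqrt{t_j}$ there. Before that phase, choose $p_j,q_j^A,q_j^B$ with equality in \eqref{eq:coord}.

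\emph{(i) Following the scalar control.} Write $dY^0=v\cdot dW$, and let $e=v/|v|$. When $v=0$, let $e$ be an additional coordinate direction. By L\'evy's theorem $\bar W=\int e\cdot dW$ is a Brownian motion, and we drive the scalar controls $b,\tau$ with it. Let $e^{(j)}$ be $e$ with its $j$th entry set to zero, and take
\[
(b_j,D_{jj})=c_jb\sqrt{\frac{\dot q_j^A}{d\,\dot h_j}}\,\Big(\sqrt{\dot p_j}\,\phi_j,\ \sqrt{p_j\dot t_j}\,\psi_j\Big),\qquad D_j^\circ=c_j\tau\sqrt{\frac{\dot q_j^B}d}\,\hat\phi_j\,e^{(j)}.
\]
Then $d\,(b_j^2+|D_j|^2)\le\dot q_j^Ab^2\hat\Phi_j^2+\dot q_j^B\tau^2\hat\phi_j^2$.

Each moment of $\hat\phi_j$ and $\hat\Phi_j$ is bounded in time. For small $t$ this follows from hypercontractivity, which gives $\|\phi_j\|_r^2\le\xi'((r-1)t)\le C_r\xi'(t)$, and likewise for $\psi_j$. For the remaining $t\le1-\eta$ it follows by compactness. Permuting a class leaves $\bar W$ unchanged, so in $\E b^2\hat\Phi_j^2$ we may replace $\hat\Phi_j^2$ by its class average. This is an average of independent variables, whence $\E b^2\hat\Phi_j^2\le1/\alpha_1+O(d^{-1/2})$. The same holds for $\E\tau^2\hat\phi_j^2$. So \eqref{eq:budget} holds at load $\alpha$ for large $d$.

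With these controls, \eqref{eq:bs} reads
\[
\beta=b\,\av{(\dot h_j\dot q_j^A)^{1/2}\hat\Phi_j^2},\qquad\sigma=\tau\,\av{(h_j\dot q_j^B)^{1/2}\hat\phi_j^2\,e^{(j)}}.
\]
Replacing $e^{(j)}$ by $e$ changes $\sigma$ by $O(d^{-1/2})$ in $L^2(ds\,d\Prob)$. By the law of large numbers and \eqref{eq:coord}, the expected time integrals of $|\beta-Ab|$, $|\sigma-B\tau e|^2$ and $(|v|-\sqrt V)^2$ tend to zero.

For the moment use no control in the last phase. Lemma~\ref{lem:lin} gives $F(X(T))=Y+\Delta Y^0+o_P(1)$, where $\Delta Y^0$ is the increment over that phase. Given the earlier history, $\Delta Y^0$ is centered, with variance $1-\xi(1-\eta)+o_P(1)$. By Chebyshev's inequality, the conditional probability of $F(X(T))<2\kappa$ is at most $\eps_\eta+o_P(1)$. So with probability $1-o(1)$ the state $X^-$ at the start of the last phase lies in the closed set
\[
\mathcal K=\{x:\Prob(F(x+\sqrt\eta\,\g)\ge2\kappa)\ge1/2\}.
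\]

\emph{(ii) Moving the exceptional patterns.} The same argument with zero controls, applied on the event that the Gaussian output exceeds $4\kappa$, shows that $\Prob(Z^-\in\mathcal K)$ is bounded below. By Gaussian concentration, each moment of $\dist(Z^-,\mathcal K)$ is bounded uniformly in $d$. Also $\|\delta_j\|_r\le C_rd^{-1/2}$ by the Minkowski and Burkholder inequalities, so $|\delta|$ has bounded moments.

Let $U$ be the vector from $X^-$ to a nearest point of $\mathcal K$, with ties broken symmetrically within classes by a seed. Then $|U|$ has bounded moments and vanishes with probability $1-o(1)$. So it tends to zero in every $L^r$. By symmetry, $\E U_j^2=o(1/d)$ for each $j$.

\emph{(iii) Removing all errors.} Use $t$ as time in the last phase. There \eqref{eq:budget} allows any drift for $X_j$ with second moment at most $1/(4\alpha d)$. Let $\chi(u)=\min(1,u_+/(2\kappa))$ and $H(t,x)=\E\chi(F(x+\sqrt{1-t}\,\g))^2$. Let $\tilde X$ be a Brownian motion started from $X^-+U$ at time $1-\eta$. Tilt its conditional law by $\chi(F(\tilde X(1)))^2/H_0$, where $H_0=H(1-\eta,X^-+U)\ge1/2$. Under the tilted law $F(\tilde X(1))>0$ almost surely, and $\tilde X$ is a Brownian motion with drift $\nabla H/H$ \cite{Fol}.

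By Cauchy--Schwarz, $(\partial_jH)^2/H$ is at most the conditional mean of $4\chi'(F)^2(\partial_jF)^2$ at time $1$. Hence, at every time,
\[
\E_{\rm tilted}\Big(\frac{\partial_jH}H\Big)^2\le\frac2{\kappa^2d}\,\E\big[f'(\tilde X_j(1))^2\,\mathbf 1\{F(\tilde X(1))<2\kappa\}\big]\le\frac{2\|f'\|_4^2\sqrt{\eps_\eta}+o(1)}{\kappa^2d}.
\]
The last step uses that $\delta_j$ and $U_j$ tend to zero in every $L^r$. Set $X(t)=\tilde X(t)-U(1-t)/\eta$. Its drift $U/\eta+\nabla H/H$ is within budget for large $d$, by \eqref{eq:eta} and (ii). It ends at $\tilde X(1)\in\Omega_y$, as required.
\end{proof}

\section{Consequences for concrete activations}

Let $\alpha_{\rm sync}(f)$ be defined by \eqref{eq:star} using only schedules with a single group.

\begin{theorem}\label{thm:cons}
\begin{enumerate}
\item[(i)] For every activation, $\cE^2/4\le\alpha_*(f)\le2(1+\cE)^2$.
\item[(ii)] If $f$ is affine, then $\alpha_*(f)=2$. Otherwise $\alpha_*(f)>2$.
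\item[(iii)] For $f(x)=x^2$ we have $\alpha_*(f)\ge8/3$.
\item[(iv)] For the Hermite polynomial of even degree $k$, we have $\alpha_*(f)<18$. Yet for $\alpha<\frac12\log(k/4)$ and all large even $d$, memorizing weights exist with probability tending to one.
\item[(v)] The ratio $\alpha_*(f)/\alpha_{\rm sync}(f)$ is unbounded over polynomials $f$.
\end{enumerate}
\end{theorem}

The number $\cE$ is the algorithmic threshold of the spherical spin glass with covariance $\xi$ \cite{HS}, although we do not use this. We prove the five parts in turn.

\subsection{Generic activations}

If $Y\ge0$, then $|Y-Y^0|\ge Y^0_-$ for the standard normal $Y^0=\int\sqrt V\,dW$. Taking $L^2$ norms gives $(\cE+1)/\sqrt\alpha\ge1/\sqrt2$, which is the upper bound in (i).

For the lower bound, tilt a Brownian motion on $[0,1]$ by twice the square of the positive part of its endpoint. The Cauchy--Schwarz bound used in (iii) above gives a drift $\beta$ with $\E\beta(s)^2\le4$ and $W_1+\int\beta\ge0$. Now run $k$ groups of equal weight one after another, with $\theta=0$ and at a speed that makes $V\equiv1$. Each group occupies an interval $I$ of length $1/k$, with $\int_IA=\cE/k$. On $I$, let $b$ be $k/\cE$ times the conditional expectation of $\int_I\beta$ at the start of $I$, and let $\tau=0$. Then $\E b^2\le4/\cE^2$ and $\|Y_-\|_2\le2/\sqrt k$. So $L(\cE^2/4)=0$, and Lemma~\ref{lem:margin} applies.\qed

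\subsection{ReLU, erf, tanh and all other nonlinear activations}

Use one group, with $v=\xi(t)$ as time. Then $V=1$, $B=\sqrt\theta$ and $A=a(t,\theta)/\xi'(t)$. Let $M_v=\E[(W_1)_-\mid W_v]$ and $\mu(v)=\E M_v^2$. The function $\mu$ is strictly convex, with $\mu(1)=\mu'(1)=1/2$. Hence $\theta:=v\mu'/\mu$ is less than $1$ for $v<1$. Put
\[
k(v)=\sqrt{v/(2\mu(v))},\qquad Y_v=W_v+k(v)M_v .
\]
This process runs from $0$ to $(W_1)_+$. Its added volatility has second moment $k^2\mu'=\theta/2$. Its drift $k'M$ has second moment $\rho^2/(2v)$, where $\rho=(1-\theta)/2$. Cauchy--Schwarz, applied to the power series of $\xi$, gives $\xi\,(\xi''+\xi'/t)\ge\xi'^2$. Using this $\rho$ in \eqref{eq:a}, we get
\[
A^2\ge\frac{\rho^2}v+\rho(1-\rho)\frac{\xi''}{\xi'^2}.
\]
So the control is admissible at load $2$, and $\alpha_*\ge2$. For affine $f$ the network is a perceptron, and Theorem~\ref{thm:main}(a) together with Cover's theorem gives $\alpha_*\le2$.

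If $f$ is not affine, then $\xi''>0$ on $(0,1)$. The unused part of $A$ supplies a deterministic drift, and gives an output $Y\ge2\kappa$ at load $2$ for some $\kappa>0$. Multiply the controls by $1-\omega$. This gives the output $Y-\omega U$ at load $2/(1-\omega)^2$, where $U=Y-W_1$ has all moments. Moreover $(\kappa-Y+\omega U)_+\le\omega^2U^2/\kappa$. For small $\omega$, Lemma~\ref{lem:reserve} yields $\alpha_*\ge2/(1-\omega)>2$.\qed

\subsection{Quadratic activation}

Here $\xi=t^2$ and $a(t,\theta)\ge\sqrt{2(1-\theta)}$. Keep one group and the time $v=t^2$, and take $\alpha=8/3$. Let $\Prob(\g<-k)=3/8$, so that $k=0.3186\ldots$, and let $M_v=\E[(W_1+k)_-\mid W_v]$. Add $dM$ to the noise. This is admissible with
\[
\theta(v)=\alpha\,\Prob(\g_1<-k,\ \g_2<-k),
\]
where the standard normals $\g_1,\g_2$ have correlation $v$. With $b=\alpha^{-1/2}$ the output is
\[
(W_1+k)_+-\E(\g+k)_++\alpha^{-1/2}\int_0^1a\,dt .
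\]
We have $\theta(0)=3/8$, $\theta(1)=1$ and $\theta'(v)\propto e^{-k^2/(1+v)}/\sqrt{1-v^2}$. The exponential factor increases, so $1-\theta(v)\ge\frac58\cdot\frac2\pi\arccos v$. Thus
\[
\alpha^{-1/2}\int_0^1a\,dt\ge\sqrt{\frac{15}{32}}\int_0^1\sqrt{\tfrac2\pi\arccos t^2}\,dt .
\]
The integrand is concave. At $t=0,\,0.25,\,0.5,\,0.75,\,0.9,\,0.97,\,1$ it is at least $1$, $0.979$, $0.916$, $0.787$, $0.631$, $0.468$, $0$. The trapezoid rule then bounds the integral below by $0.848$, and the right side by $0.580$. Since $\E(\g+k)_+<0.579$, the output is nonnegative.\qed

\subsection{Hermite activations}

For $\xi=t^k$ the maximum defining $a(t,0)$ is at $\rho=1$. So $\cE=2\sqrt{1-1/k}<2$, and $\alpha_*<18$ by (i).

For existence we use the second moment of the volume of memorizing weights, given the labels. The function $\operatorname{sign}F$ is centered and even in each variable. Let $s_\iota$ be its Hermite coefficients, indexed by multi-indices $\iota$. Two weight tuples with branch overlaps $r_1,\dots,r_d$ both satisfy a given constraint with probability $\frac14(1+\sum_\iota s_\iota^2r^\iota)$. Bound $r^\iota$ by the average of $r_j^{\iota_j}$ over the support of $\iota$. The numbers $s_\iota^2$ are invariant under a transitive group of permutations of the branches. Therefore
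\[
\sum_\iota s_\iota^2r^\iota\le\av{\pi_dr_j^2+r_j^k},\qquad\pi_d=\sum_{\iota\notin\{0,k\}^d}s_\iota^2 .
\]
We claim that $\pi_d\to0$. By the central limit theorem with convergence of moments, $\operatorname{sign}F$ is approximated in $L^2$ by a fixed polynomial in $F$, uniformly for large $d$. The second power sum of the variables $c_jf(x_j)/\sqrt d$ tends to $1$ and the higher ones tend to $0$, in every $L^r$. By Newton's identities, each polynomial in $F$ is then within $o(1)$ of a multilinear polynomial in the $f(x_j)$. This proves the claim.

The ratio of the second moment to the squared first moment is at most $\big(\E e^{(\alpha N+1)(\pi_dr^2+r^k)}\big)^d$, where $r$ has density $O(\sqrt N)(1-r^2)^{(N-3)/2}$. We have
\[
-\tfrac12\log(1-r^2)\ge\tfrac12r^2+\tfrac12r^k\sum_{i=2}^{k/2}\frac1i\ge\tfrac12r^2+\tfrac12r^k\log(k/4).
\]
So the ratio is bounded in $N$ once $\alpha<\frac12\log(k/4)$ and $\alpha\pi_d<1/2$.

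Let $\nu$ be the law of $(y,X)$ in which $X$ is standard Gaussian conditioned on $\Omega_y$. Count only weights whose empirical law is within $\eps'/2$ of $\nu$. For typical labels this multiplies the first moment by $1-o(1)$, and it does not increase the second. Such weights therefore exist with probability bounded below. By Gaussian concentration, with probability tending to one, $G$ is within distance $N^{1/4}$ of an array for which they exist. They then satisfy the hypothesis of Lemma~\ref{lem:round} for $G$ itself.\qed

\subsection{Synchronous training is not optimal}

Every polynomial kernel with nonnegative coefficients, $\xi(0)=0$ and $\xi(1)=1$ comes from a polynomial activation. Let $\xi_0=J^{-1}\sum_{i=1}^Jt^{4^i}$. Where $4^{-i-1}\le1-t\le4^{-i}$ we have $\xi_0''\ge c\,16^i/J$. Hence $\cE(\xi_0)\ge c'\sqrt J$. Choose $t_*<1$ so that $[t_*,1]$ contributes at most $1$ to $\cE(\xi_0)$, and then $k\ge2$ with $t_*^k\le1/2$. Take $\xi=(\xi_0+t^k)/2$, for which $\cE\to\infty$ as $J\to\infty$.

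With a single group, the part of the schedule after $t_*$ has $\int A\le3$ and $\int V\ge1/4$. Fix $\eps>0$ and take $\alpha=\eps\cE^2$. Every output then has the form $Y'+\sigma\g+U$, where $\g$ is independent of $Y'$, $\sigma\ge1/2$, $\|Y'\|_2\le1+2/\sqrt\eps$ and $\|U\|_2\le4/\sqrt\alpha$. The probability that $Y'+\sigma\g<-1$ is bounded below in terms of $\eps$ alone, while $\|U\|_2\to0$. So $\alpha_{\rm sync}\le\eps\cE^2$ for large $J$, whereas $\alpha_*\ge\cE^2/4$.\qed

\section{Conclusion}

The kernel that appears in the capacity calculations for wide treelike networks also determines, through \eqref{eq:star}, exactly what stable training can achieve. Any nonlinearity gives an efficiently attainable gain over the perceptron. A rapidly oscillating activation can create much more capacity than stable algorithms can use.

Several questions remain open. The hardness result concerns stable algorithms, and not all polynomial time algorithms. Discontinuous activations such as the sign function are not covered. We have not evaluated \eqref{eq:star} numerically for ReLU, quadratic, erf or tanh, and we do not know for which of them it equals the memory capacity.

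\begin{thebibliography}{99}\small
\bibitem{AMZ} B.~L. Annesi, E.~M. Malatesta, and F.~Zamponi. Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks. arXiv:2410.06717.
\bibitem{BMZ} C.~Baldassi, E.~M. Malatesta, and R.~Zecchina. Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations. \emph{Phys. Rev. Lett.}, 123:170602, 2019.
\bibitem{Cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.
\bibitem{EMS} A.~El Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.
\bibitem{ES} A.~El Alaoui and M.~Sellke. Algorithmic pure states for the negative spherical perceptron. \emph{J. Stat. Phys.}, 189, 2022.
\bibitem{Fol} H.~F\"ollmer. Time reversal on Wiener space. In \emph{Stochastic Processes, Mathematics and Physics}, Lecture Notes in Math. 1158. Springer, 1986.
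\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.
\bibitem{HSmulti} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.
\bibitem{HS} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.}, 78, 2025.
\bibitem{HSS} B.~Huang, M.~Sellke, and N.~Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\bibitem{IW} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}. North-Holland, second edition, 1989.
\bibitem{MS} A.~Montanari and E.~Subag. Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390.
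\bibitem{MZ} A.~Montanari and K.~Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\bibitem{OP} I.~Olkin and F.~Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 48:257--263, 1982.
\bibitem{StoRDT} M.~Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer -- RDT based upper bounds. arXiv:2312.08244.
\bibitem{Sto} M.~Stojnic. Exact capacity of the wide hidden layer treelike neural networks with generic activations. arXiv:2402.05719.
\bibitem{Subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.
\bibitem{Tre} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, 2016.
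\bibitem{Yang} G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.
\bibitem{ZP} J.~A. Zavatone-Veth and C.~Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. \emph{Phys. Rev. E}, 103:L020301, 2021.
\end{thebibliography}

\end{document}
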